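# A SHORT PROOF OF THE INFORMATION BOUND FOR GAME SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

For game systems with finitely many, independently chosen strategies, Kai and Kanō bounded the information still missing about a player's strategy by a universal constant times a sum of pairwise affinities of the distributions of the observations. We prove this bound in three lines, with an explicit constant, from $\ln(1+x)\le\sqrt x$ and the subadditivity of the square root. Their sufficient conditions for obtaining the total information, in both non-cooperative and cooperative systems, follow.

## 1. Introduction.

When a game goes on for many stages, its observed states gradually disclose the strategies of the players. Kai and Kanō [1] asked when this disclosure is complete. Their main result, Theorem 1 of [1], bounds the expected posterior entropy of one player's strategy by affinities of the form $\int\sqrt{\phi\phi'}$, and their convergence theorems all rest on this estimate or a variant of it.

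The proof in [1] quotes an entropy lemma of Rényi [2]. The shortest argument known to us comes from polar coding, and passes through the Rényi entropy of order $1/2$; see Arıkan [3] for two hypotheses and Şaşoğlu [4] for more. Kolchinsky and Tracey [5] obtain a related bound by applying Jensen's inequality twice. Each of these arguments needs an inequality for the entropy of a whole probability vector, or an averaging inequality for the logarithm. We show that neither is needed. When the entropy is written in terms of the odds against each strategy, it can be estimated one term at a time.

In section 2 we prove the main theorem and apply it to independent and Markovian observations. In section 3 we deduce the cooperative theorem by conditioning. In the last section we compare the proof with the earlier ones and remark on the best constant. Theorems 1–4 are numbered as in [1].

## 2. Missing information in non-cooperative game systems.

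The strategies $\theta_1$ and $\theta_2$ of the two players are independent random variables, with
$$P(\theta_1=\alpha_k)=p_k\quad(k=1,\dots,n),\qquad P(\theta_2=\beta_l)=q_l\quad(l=1,\dots,m).$$
Let $\xi_t$ be the sequence of states observed up to stage $t$. Given $\theta_1=\alpha_k$ and $\theta_2=\beta_l$, let $\xi_t$ have density $\phi^{(t)}_{kl}$ with respect to a $\sigma$-finite measure $\mu_t$. Theorem 1 of [1] is the case of Lebesgue measure on $R^{2t}$, and counting measure covers discrete states. We put
$$B_t(kl,jh)=\int\{\phi^{(t)}_{kl}\phi^{(t)}_{jh}\}^{1/2}\,d\mu_t .$$

We write $\log$ for the logarithm to base 2 and $\ln$ for the natural one. The entropy of the posterior distribution of $\theta_2$ is denoted by $H(\theta_2|\xi_t)$, and the information obtained on $\theta_2$ is
$$I_{1:2}(t)=H(\theta_2)-E[H(\theta_2|\xi_t)].$$
The total information is said to be obtained if $I_{1:2}(t)\to H(\theta_2)$.

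LEMMA. *For $u,v\ge0$ we have $u\ln(1+v/u)\le\sqrt{uv}$, where the left side is read as $0$ if $u=0$.*

PROOF. For $u>0$ put $s=\sqrt{v/u}$. Since $2r\le1+r^2$,
$$\ln(1+s^2)=\int_0^s\frac{2r}{1+r^2}\,dr\le s .$$
Multiply by $u$. □

THEOREM 1. *For every $t$,*
$$E[H(\theta_2|\xi_t)]\le C\sum_k\sum_j\sum_l\sum_{h\ne l}B_t(kl,jh),$$
*with the universal constant $C=\frac12\log e<1$.*

PROOF. Put $w_{kl}=p_kq_l\phi^{(t)}_{kl}$ and
$$u_l=\sum_k w_{kl},\qquad v_l=\sum_j\sum_{h\ne l}w_{jh}.$$
Then $\xi_t$ has density $u_l+v_l$, and the posterior probability of $\beta_l$ is $u_l/(u_l+v_l)$. The definition of entropy, the Lemma, and $\sqrt{\sum x_i}\le\sum\sqrt{x_i}$ applied to the expanded product $u_lv_l$ give in turn
$$
\begin{aligned}
E[H(\theta_2|\xi_t)]&=\sum_l\int u_l\log\Bigl(1+\frac{v_l}{u_l}\Bigr)d\mu_t\\
&\le(\log e)\sum_l\int\sqrt{u_lv_l}\,d\mu_t\\
&\le(\log e)\sum_k\sum_j\sum_l\sum_{h\ne l}\sqrt{p_kp_jq_lq_h}\;B_t(kl,jh).
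\end{aligned}\tag{1}
$$
Finally, $\sqrt{p_kp_jq_lq_h}\le(q_l+q_h)/2\le\frac12$ for $h\ne l$. □

The sum in Theorem 1 is finite. Hence the total information is obtained whenever $B_t(kl,jh)\to0$ for all $k,j,l$ and $h\ne l$. We check this in the two cases treated in [1], where $\xi_t=(Z_1,\dots,Z_t)$ and $Z_\nu$ is the pair of states at stage $\nu$.

### A. Independent states.

Given $\theta_1=\alpha_k$ and $\theta_2=\beta_l$, let $Z_1,Z_2,\dots$ be independent with densities $f^{(1)}_{kl},f^{(2)}_{kl},\dots$ on $R^2$.

THEOREM 2. *The total information on $\theta_2$ is obtained if, for all $k,j,l$ and $h\neq l$,*
$$\lim_{t\to\infty}\prod_{\nu=1}^t\int_{R^2}\{f^{(\nu)}_{kl}(z)f^{(\nu)}_{jh}(z)\}^{1/2}dz=0 .$$

PROOF. By Fubini's theorem the product equals $B_t(kl,jh)$. Apply Theorem 1. □

### B. Markovian states.

Given $\theta_1=\alpha_k$ and $\theta_2=\beta_l$, let $Z_1,Z_2,\dots$ be a Markov chain on a countable set, with transition probabilities $P^{(t)}_{kl}(z'|z)$ from stage $t$ to stage $t+1$. Put
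$$\delta^{(t)}_{kjlh}=\sup_z\sum_{z'}\{P^{(t)}_{kl}(z'|z)P^{(t)}_{jh}(z'|z)\}^{1/2}.$$

THEOREM 3. *The total information on $\theta_2$ is obtained if $\prod_{t=1}^\infty\delta^{(t)}_{kjlh}=0$ for all $k,j,l$ and $h\ne l$.*

PROOF. Summing first over the last state gives $B_{t+1}(kl,jh)\le\delta^{(t)}_{kjlh}B_t(kl,jh)$. Also $B_1(kl,jh)\le1$ by the Cauchy–Schwarz inequality. Thus $B_t(kl,jh)\to0$, and Theorem 1 applies. □

## 3. Missing information in cooperative game systems.

Now let four players have independent strategies $\theta_1,\dots,\theta_4$, each with finitely many values, and let the state sets be finite. For a profile of strategies $a=(a_1,\dots,a_4)$, let $P^{(t)}_a$ be the conditional distribution of $\xi_t$, and put
$$B_t(a,b)=\sum_x\{P^{(t)}_a(x)P^{(t)}_b(x)\}^{1/2}.$$
The members of a group $G\subset\{1,2,3\}$ share their strategies $\theta_G=(\theta_i)_{i\in G}$, so their information on $\theta_4$ is
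$$J_{G:4}(t)=H(\theta_4)-E[H(\theta_4|\theta_G,\xi_t)].$$

THEOREM 4. *Suppose that $B_t(a,b)\to0$ whenever $a_i=b_i$ for all $i\in G$ and $a_4\ne b_4$. Then $J_{G:4}(t)\to H(\theta_4)$.*

PROOF. Condition on a value $g$ of $\theta_G$ with positive probability. Regard the tuple of the remaining strategies among $\theta_1,\theta_2,\theta_3$ as one parameter, which is constant if none remain. This parameter and $\theta_4$ are still independent, so Theorem 1 gives
$$E[H(\theta_4|\theta_G,\xi_t)\mid\theta_G=g]\le C\sum_{a_G=b_G=g,\ a_4\ne b_4}B_t(a,b)\longrightarrow0 .$$
Average over the finitely many $g$. □

The groups $\{1\}$, $\{1,2\}$ and $\{1,2,3\}$ give parts (a), (b) and (c) of Theorem 4 of [1]. If the states are independent and identically distributed under each profile, then $B_t(a,b)=B_1(a,b)^t$. It then suffices that $B_1(a,b)<1$ for the pairs in question, which is the Corollary in [1].

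## 4. Discussion.

(1) *Comparison with earlier proofs.* The argument of [3], [4] starts from the following estimate for a probability vector $(a_l)$:
$$\sum_l a_l\ln\frac1{a_l}\le2\ln\sum_l\sqrt{a_l}=\ln\Bigl(1+\sum_l\sum_{h\ne l}\sqrt{a_la_h}\Bigr).$$
The inequality here is the monotonicity of Rényi entropy in its order, or Jensen's inequality. To reach Theorem 1 one then removes the logarithm by $\ln(1+z)\le z$, inserts the posterior probabilities, and splits the square roots. This also yields the bound (1), so our contribution is the proof and not the estimate.

In our proof a single scalar inequality replaces the comparison of entropies, the expansion of the square and the removal of the logarithm. No convexity argument, auxiliary entropy or quoted result is used. The earlier route does retain an outer logarithm, which is useful when the affinities are large, but Theorem 1 does not involve it.

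The two ingredients themselves are old. The inequality $\ln(1+x)\le\sqrt x$ is classical, and estimates of logarithms by fractional powers are familiar in information theory, for instance in the work of Hayashi [6]. The splitting of the square root already occurs in [1].

(2) *The best constant.* The theorem of [1] asserts only that some universal $C$ exists. Although it is not needed above, one further inequality shows that the least such constant is $1/2$. This is the binary entropy bound of Lin [7], in the homogeneous form
$$u\log(1+v/u)+v\log(1+u/v)\le2\sqrt{uv}\qquad(u,v\ge0).\tag{2}$$
To verify it, assume $0<v\le u$ and put $s=\sqrt{v/u}$. Then (2) says that
$$F(s)=(s+s^{-1})\ln(1+s^2)-2s\ln s\le F(1).$$
This holds because, on $(0,1]$,
$$F'(s)=-(1-s^2)\frac{\ln(1+s^2)}{s^2}-\ln s^2\ge s^2-1-\ln s^2\ge0 .$$

Now $v_l=\sum_{h\ne l}u_h$, and $1+\sum x_h\le\prod(1+x_h)$ for nonnegative $x_h$. Pairing the terms $(l,h)$ and $(h,l)$ and using (2), we get
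$$\sum_l u_l\log\Bigl(1+\frac{v_l}{u_l}\Bigr)\le\sum_l\sum_{h\ne l}u_l\log\Bigl(1+\frac{u_h}{u_l}\Bigr)\le\sum_l\sum_{h\ne l}\sqrt{u_lu_h}.$$
Splitting the square roots and integrating gives the final bound in (1) without the factor $\log e$, so $C=1/2$ is admissible. For $n=1$, $m=2$, $q_1=q_2=1/2$ and $\phi^{(t)}_{11}=\phi^{(t)}_{12}$, Theorem 1 reads $1\le2C$, so no smaller constant is.

## References

[1] Y. KAI and S. KANŌ, "An information theory of game systems", Research Institute of Fundamental Information Science, Kyushu University (received November 15, 1980).

[2] A. RÉNYI, "On the amount of information concerning an unknown parameter in a sequence of observations", *Publ. Math. Inst. Hungar. Acad. Sci.*, **9** (1964) 617–624.

[3] E. ARIKAN, "Source polarization", arXiv:1001.3087 (2010), Proposition 2 and Appendix B.

[4] E. ŞAŞOĞLU, "Polarization and polar codes", *Found. Trends Commun. Inf. Theory*, **8** (2012) 259–381.

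[5] A. KOLCHINSKY and B. D. TRACEY, "Estimating mixture entropy with pairwise distances", *Entropy*, **19** (2017) 361; corrected version, arXiv:1706.02419.

[6] M. HAYASHI, "Exponential decreasing rate of leaked information in universal random privacy amplification", *IEEE Trans. Inform. Theory*, **57** (2011) 3989–4001.

[7] J. LIN, "Divergence measures based on the Shannon entropy", *IEEE Trans. Inform. Theory*, **37** (1991) 145–151.
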